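# ESTIMATING INFINITELY MANY BREAKS ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

When a model has finitely many breaks and too few are fitted, a least-squares break point is still T-consistent for a true one. This paper determines when that robustness survives if breaks occur in every subperiod. The shifts form an arbitrary square-summable sequence, and their dates are random. For a shifting mean, we give an explicit necessary and sufficient condition under which the estimated break points converge to true breaks with probability one. The condition is also sufficient in regression models. When it holds, the sequential, simultaneous, and repartition estimators are all T-consistent, and the sequential method reaches every break after finitely many stages. When it fails, the first estimated break is spurious with positive probability, even if the mean moves only by jumps. For a Lévy process, the condition says exactly that the process does not creep. One consequence is that a break fitted to a symmetric random walk with tail index below two is not spurious: it falls on the date of one of the largest shocks.

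## 1. INTRODUCTION

Economic relationships are exposed to shocks of all sizes, and there is little reason to think that only a few of them last. Applied work nevertheless fits two or three breaks and attaches the estimated dates to historical events. The main theoretical support for this practice is the result of Bai (1997a). He showed that a break point estimated from an underspecified model is T-consistent for one of the true breaks, provided that these are finite in number. Related results are due to Vostrikova (1981), Chong (1995), and Bai and Perron (1998). At the other extreme, least squares finds a spurious break in a random walk with finite variance (Nunes, Kuan, and Newbold, 1995; Bai, 1998).

Between these cases lies a coefficient that undergoes a few large shifts, more medium ones, and very many small ones. Does a fitted break then date an actual event? Existing theory does not say. Venkatraman (1992) and Fryzlewicz (2014) let the number of breaks grow but bound their sizes and spacings from below. Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023) allow undetectable breaks, but their estimators select the number of breaks, and their guarantees concern breaks sufficiently far from their neighbors. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) fit a split to a smooth function and obtain slow convergence to a pseudo-true point.

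Nor does the finite-break argument extend. It rests on the concavity of the limiting criterion between consecutive breaks, and with dense breaks there are no such intervals. Approximation by finitely many breaks does not help, because the selected break may shrink to zero along the approximation.

This paper answers the question for arbitrary shifts at random dates. The answer is a series test on the shifts, which is sufficient in regression models (Propositions 1–3) and necessary when there is one coefficient (Proposition 4). Neither the number of breaks nor their total absolute size is an obstacle. Apart from a drift or a Brownian component, what matters is the balance between small upward and small downward shifts. For example, let the upward shifts have sizes $j^{-\kappa_1}$ and the downward shifts sizes $j^{-\kappa_2}$, where $j\ge1$ and $\kappa_1,\kappa_2\in(\frac12,1)$. All estimated breaks are then genuine with probability one if and only if $\kappa_1=\kappa_2$. For shifts with random signs, the test reduces to a simple condition on the share of variation due to vanishing shifts (Proposition 7). For Lévy processes, it reduces to the absence of creeping (Proposition 8).

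The central question is whether the integral of a jump process attains its minimum at a jump. The process itself, if it has infinite variation, attains its minimum continuously (Angtuncio and Uribe Bravo, 2020). For integrated Lévy processes, Lachièze-Rey (2012) showed that the extremal *times* form a null set, and Profeta and Simon (2015) computed persistence exponents in the stable case. We need instead to know whether the *slopes* attained at continuity points form a null set, and we know of no earlier criterion for this.

Several tools are borrowed. The model is the representation of Kallenberg (1973). The sets used in the proofs are contact sets of Lipschitz minorants, as in Abramson and Evans (2014). Removing and reinserting one jump parallels Mecke's formula for Poisson processes. Lemma 3 is a form of the Alexandrov–Bakelman–Pucci argument (see Caffarelli and Cabré, 1995).

Section 2 gives the model and the test. Section 3 proves sufficiency, and Section 4 proves necessity. Sections 5 and 6 treat limiting distributions. Sections 7 and 8 apply the results to many small shifts and to random walks, and Section 9 summarizes. The longer proofs are in the Appendix.

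## 2. THE MODEL

Consider
$$y_t=z_t'\beta_{Tt}+u_t,\qquad t=1,\dots,T,\qquad z_t\in\mathbb R^p. \tag{1}$$
The mean-shift model has $z_t=1$. Let $\beta_T(s)=\beta_{Tt}$ for $(t-1)/T\le s<t/T$, and $\beta_T(1)=\beta_{TT}$.

**Assumption A1.** The sequence $(z_t,u_t)$ is strictly stationary, ergodic, square integrable, and independent of the coefficients. Moreover, $Ez_tu_t=0$ and $Ez_tz_t'$ is positive definite.

After a linear change of coordinates, we take $Ez_tz_t'$ to be the identity.

**Assumption A2.** Almost surely, $\beta_T\to\beta$ in the Skorokhod $J_1$ topology.

**Assumption A3.** The limit is
$$\beta(s)=g(s)+as+\Gamma B(s)+\sum_j\delta_j\big(1\{\tau_j\le s\}-s\big). \tag{2}$$
Here $a$, $\Gamma$, and the shifts $\delta_j$ are nonrandom, with $\sum|\delta_j|^2<\infty$. The function $g$ is a nonrandom step function with finitely many jumps, all in $(0,1)$. The dates $\tau_j$ are independent and uniform on $[0,1]$, and $B$ is an independent standard Brownian bridge in $\mathbb R^p$. For each $d\ne0$, either $\Gamma'd\ne0$ or $d'\delta_j\ne0$ for infinitely many $j$.

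The usual model with finitely many breaks is $\beta=g$. The rest of (2) is, conditionally on its parameters, the general process with exchangeable increments, and the series converges uniformly almost surely (Kallenberg, 1973, 2005). The last requirement in A3 excludes the case in which some combination of the coefficients is piecewise linear. Some randomness in the dates is indispensable.¹ The positive results below are almost sure statements, so they persist if finitely many dates are given any other joint density.

A *break* is a jump time of $\beta$. By A2, each break $\tau$ has a sample date $k_T(\tau)$, with $k_T(\tau)/T\to\tau$ and
$$\lim_{\epsilon\downarrow0}\limsup_{T}\Big\{\max_{0<t-k_T(\tau)\le\epsilon T}|\beta_{Tt}-\beta(\tau)|+\max_{0\le k_T(\tau)-t\le\epsilon T}|\beta_{Tt}-\beta(\tau-)|\Big\}=0. \tag{3}$$

**The estimators.** Start with the ordered list $\{0,T\}$. A *step* selects two entries by their ranks and replaces the entries between them, if any, by the $n\ge1$ break points that minimize the sum of squared residuals on that subsample. No trimming is used. A *least-squares break estimator* is an interior entry of the list after a fixed finite sequence of steps. Sequential estimation uses $n=1$ between adjacent entries. Simultaneous estimation uses a single step. Repartition reestimates one entry between its two neighbors.

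The population version of a step on $[s_0,s_{n+1}]$ minimizes
$$\sum_{i=0}^n\int_{s_i}^{s_{i+1}}|\beta(s)-b_i|^2\,ds \tag{4}$$
over the splits $s_1\le\dots\le s_n$ and over $b=(b_0,\dots,b_n)$. At a split $\tau=s_i$, write
$$b^-=b_{i-1},\qquad b^+=b_i,\qquad d=b^+-b^-,\qquad \bar b=(b^++b^-)/2,\qquad c=d'\bar b .$$
Because $|\beta-b^-|^2-|\beta-b^+|^2=2(d'\beta-c)$, the split minimizes $s\mapsto\int_0^s(d'\beta-c)$ between its neighbors. Hence
$$d'\beta(\tau-)\le c\le d'\beta(\tau). \tag{5}$$
We call the split *locked* if both inequalities are strict, in which case it is a break. We call it *spurious* if $\beta$ is continuous at $\tau$.

**The test.** Consider a scalar process with parameters $(a,\sigma,(\delta_j))$, where $\sigma\ge0$:
$$X(s)=as+\sigma B(s)+\sum_j\delta_j\big(1\{\tau_j\le s\}-s\big). \tag{6}$$
It has infinite variation if $\sigma>0$ or $\sum|\delta_j|=\infty$. Define
$$H(x)=\sigma^2+\sum_j\min(\delta_j^2,\,x|\delta_j|),\qquad J=\sum_{j:\,\delta_j>0}\frac{\delta_j^2}{H(\delta_j)} . \tag{7}$$
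The function $H$ is nondecreasing, and $H(x)/x$ is nonincreasing. Under infinite variation, $H(x)/x\to\infty$ as $x\downarrow0$, and $x^2/H(x)$ can be read as the time that $X$ needs to move a distance $x$.

**Condition C.** We have $\sigma=0$, and either

(i) $\sum|\delta_j|<\infty$ and $a\le\sum\delta_j$, or

(ii) $\sum|\delta_j|=\infty$ and $J=\infty$.

**Assumption A4.** For almost every $d\in\mathbb R^p$, the process $d'(\beta-g)$ satisfies Condition C.

For $p=1$, this requires Condition C of both $\beta-g$ and $g-\beta$. In the example of the Introduction, $\sigma=0$ and $H(x)$ is of order $x^{2-1/\kappa}$, where $\kappa=\min(\kappa_1,\kappa_2)$. The two series behave like $\sum j^{-\kappa_1/\kappa}$ and $\sum j^{-\kappa_2/\kappa}$. Both diverge exactly when $\kappa_1=\kappa_2$.

Below, $|A|$ denotes the outer Lebesgue measure of a set $A$, and $F_c(s)=\int_0^s(X-c)$.

## 3. CONSISTENCY AND RATE OF CONVERGENCE

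We begin with the population problem.

**LEMMA 1.** *Under Assumption* A3, *the following hold.*

(a) *Let $I_0,\dots,I_n$ be disjoint open intervals, and let $\theta=(\int_{I_i}\beta)_{i=0}^n$. There is a $\sigma$-field $\mathcal G$ that determines both the path and the dates outside these intervals, and given which $\theta$ has a density.*

(b) *Almost surely, for all $n$ and all endpoints $s_0<s_{n+1}$ chosen among $0$, $1$, and the breaks, problem* (4) *has a unique solution. It satisfies $s_0<s_1<\dots<s_{n+1}$ and $b_i\ne b_{i-1}$.*

The next lemma is the main step. It treats the level $c$ as given.

**LEMMA 2.** *Let $X$ satisfy Condition* C, *and let $U\subset(0,1)$ be a closed interval. Almost surely, for almost every $c$, the function $F_c$ has a unique minimizer $\tau$ on $U$, and $X(\tau-)<c<X(\tau)$ if $\tau$ is interior to $U$.*

In (5), however, $d$ and $c$ are determined by the path, so they might fall in the exceptional null set. The following deterministic result rules this out.

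**LEMMA 3.** *Let $I_0<U_1<I_1<\dots<U_n<I_n$ be disjoint subintervals of $(s_0,s_{n+1})$, with each $I_i$ open and each $U_i$ closed. Fix $\beta$ outside the $I_i$, and minimize* (4) *subject to $s_i\in U_i$. The solutions depend on the rest of the path only through $\theta$. For every $N\subset\mathbb R^{p(n+1)}$,*
$$\big|\{\theta:\text{ some solution has }b\in N\}\big|\le|N|.$$

**PROPOSITION 1.** *Under Assumptions* A3 *and* A4, *almost surely every split in every problem of Lemma* 1(b) *is locked. Hence the population version of every least-squares break estimator is a break.*

**Proof.** Fix $n$ and intervals $I_i,U_i$ with rational endpoints. Let each of $s_0$ and $s_{n+1}$ be $0$, $1$, a jump of $g$, or a specified $\tau_j$. We work on the $\mathcal G$-measurable event that they enclose these intervals.

Call $(d,c)$ *bad* for $U_i$ if $\int_0^s(d'\beta-c)$ has a minimizer on $U_i$ that is interior and at which one of the inequalities (5) is an equality. Apply Lemma 2 to the rational subintervals of $U_i$ on which $g$ is constant. For a given $d$, the jumps of $g$ add only finitely many bad values of $c$. By A4 and Fubini's theorem, the bad pairs almost surely form a null set.

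For $d\ne0$, the level $c=d'\bar b$ is a nonconstant linear function of $\bar b$. Thus the set $N$ of vectors $b$ that produce a bad pair for some $U_i$ is null, and it is determined by $\mathcal G$. By Lemmas 3 and 1(a), almost surely no solution of the restricted problem has $b\in N$.

There are countably many restricted problems. Each solution in Lemma 1(b) solves one of them with every $s_i$ interior to $U_i$, so its splits are locked. The last assertion follows by induction on the number of steps. ■

We now turn to the sample. Convergence statements are conditional on the coefficients and hold for almost every realization of them. Unconditional versions follow by dominated convergence.

**LEMMA 4.** *Assume* A1–A3. *Suppose that the endpoints of a step, divided by $T$, converge in probability to $s_0<s_{n+1}$, and that* (4) *has a unique solution. Then the estimated break fractions and coefficients converge in probability to that solution.*

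**PROPOSITION 2.** *Under Assumptions* A1–A4, *for every least-squares break estimator $\hat k$ there is a break $\tau$, determined by $\beta$, such that*
$$\hat k-k_T(\tau)=O_p(1).$$

**Proof.** By Proposition 1, Lemmas 1 and 4, and induction on the steps, $\hat k/T$ converges to a locked split $\tau$. The adjacent fitted coefficients $\hat b^\pm$ converge to $b^\pm$. Write $k=k_T(\tau)$.

Hold $\hat b^\pm$ fixed, and let $D_T(l)$ be the change in the sum of squares when the break point moves from $k$ to $k+l$. For $l>0$,
$$D_T(l)=\sum_{t=k+1}^{k+l}z_t'(\hat b^+-\hat b^-)\{2y_t-z_t'(\hat b^++\hat b^-)\}.$$
For $l<0$, it is minus the same sum over $k+l<t\le k$. If $\epsilon$ is small, then with probability tending to one, $\hat k-k$ minimizes $D_T$ over $|l|\le\epsilon T$. Define
$$\psi_t^+=2z_t'd\,\{z_t'(\beta(\tau)-\bar b)+u_t\},\qquad \psi_t^-=2z_t'd\,\{z_t'(\beta(\tau-)-\bar b)+u_t\}. \tag{8}$$
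Because the split is locked, $E\psi_t^-<0<E\psi_t^+$.

Let $w_t=|z_t|^2+|z_t||u_t|$, and choose $\kappa>0$ with $\kappa Ew_t<\min(E\psi_t^+,-E\psi_t^-)$. By (3), for small $\epsilon$ and with probability tending to one, every summand in this range differs from the corresponding $\psi_t^\pm$ by at most $\kappa w_t$. Then
$$D_T(l)\ge\sum_{t=k+1}^{k+l}(\psi_t^+-\kappa w_t),\qquad 0<l\le\epsilon T.$$
The process on the right has a law free of $k$, and it tends to infinity by the ergodic theorem. The same argument applies to $l<0$. Thus, for large $M$ and $T$, with probability close to one, $D_T(l)>0=D_T(0)$ whenever $M<|l|\le\epsilon T$. ■

No break escapes the sequential method, however small it is.

**PROPOSITION 3.** *Under Assumptions* A3 *and* A4, *apply population sequential estimation indefinitely, splitting every subinterval at every stage. Almost surely, the set of splits equals the set of breaks.*

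**Proof.** Every split is a break by Proposition 1. Suppose that a break $\tau$, with shift $\Delta$, is never chosen. Let $[r_i,r_i']$ be the nested intervals containing it.

The reductions in (4) achieved on these intervals are summable. If the intervals decreased to a nondegenerate interval, a fixed interior split would give a reduction bounded away from zero, because $\beta$ is constant on no interval. Hence they decrease to $\{\tau\}$.

For large $i$, therefore, $\beta$ is within $\epsilon=|\Delta|/8$ of $\beta(\tau-)$ on $[r_i,\tau)$ and within $\epsilon$ of $\beta(\tau)$ on $[\tau,r_i']$. Suppose that the next split is at $s>\tau$. By (5),
$$|\beta(s-)-b^-|\le|\beta(s-)-b^+|\le2\epsilon,$$
so that $|\beta(\tau)-b^-|\le3\epsilon$. But $b^-$ is within $\epsilon$ of $\beta(\tau)-\Delta(\tau-r_i)/(s-r_i)$. Hence $\tau-r_i\le s-\tau$.

The case $s<\tau$ is symmetric. The distance from $\tau$ to the nearer endpoint thus stops decreasing, which is a contradiction. ■

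## 4. THE CASE IN WHICH CONDITION C FAILS

Write $H=\sigma^2+H^++H^-$, where $H^+$ and $H^-$ collect the terms of (7) with $\delta_j>0$ and $\delta_j<0$, respectively. The first lemma shows that $J<\infty$ makes the upward shifts locally negligible.

**LEMMA 5.** *If $X$ has infinite variation and $J<\infty$, then $H^+(x)/H(x)\to0$ as $x\downarrow0$.*

**Proof.** For $\delta_j>0$, the monotonicity of $H(x)$ and $H(x)/x$ gives
$$\min(\delta_j^2,x\delta_j)/H(x)\le\delta_j^2/H(\delta_j).$$
The left side tends to zero, so dominated convergence applies. ■

Let $\Lambda(X)$ be the set of levels $c$ for which a minimizer of $F_c$ on $[\frac14,\frac34]$ is an interior point at which $X$ jumps.

**LEMMA 6.** *Suppose that $1\le a\le A$, that $\sigma^2+\sum\delta_j^2\le A$, and that $\delta_j\le\frac18$ for all $j$. Then, for a constant $C$ depending only on $A$,*
$$E|\Lambda(X)|\le C\sum_{j:\,\delta_j>0}\frac{\delta_j^2}{\sigma^2+H^-(\delta_j)} .$$

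The series $J$ therefore bounds the measure of the levels that the jumps can capture. This leads to the converse of Proposition 1.

**PROPOSITION 4.** *Assume* A1–A3, *with $p=1$ and $g$ constant. If* A4 *fails, the first sequential split is spurious with positive probability. On that event, the first-stage break fraction $\hat k/T$ converges to a continuity point of $\beta$.*

*If, in addition, $z_t=1$ and the $u_t$ are i.i.d. with positive variance, then on that event $|\hat k-k_T|\to\infty$ in probability for every sequence $k_T$ that depends only on the coefficients.*

Thus, for $p=1$ and constant $g$, Assumption A4 is necessary and sufficient for the conclusion of Proposition 2.

## 5. LIMITING DISTRIBUTION

With $\psi_t^\pm$ as in (8), let $W(0)=0$ and
$$W(l)=\sum_{t=1}^{l}\psi_t^+\quad(l>0),\qquad W(l)=-\sum_{t=l+1}^{0}\psi_t^-\quad(l<0).$$

**PROPOSITION 5.** *Under Assumptions* A1–A4, *if $W$ has a unique minimizer almost surely, then*
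$$\hat k-k_T(\tau)\xrightarrow{d}\operatorname{argmin}_lW(l).$$

**Proof.** In the proof of Proposition 2, $\kappa$ may be taken arbitrarily small. By stationarity, $D_T$ converges in distribution to $W$ on every finite set of integers. Both minimizers are tight, and the result follows. ■

In the mean-shift model, let $\Delta=\beta(\tau)-\beta(\tau-)$. Then $W$ is a positive multiple of the process in Bai (1997a, Proposition 4), with shift $\Delta$ and asymmetry parameter
$$\lambda=\{b^++b^--\beta(\tau)-\beta(\tau-)\}/\Delta .$$
Infinitely many omitted breaks thus affect the limit through a single number. In this notation, Proposition 1 says that $\Delta\ne0$ and $|\lambda|<1$ almost surely.

## 6. FINE-TUNING: LOCAL REPARTITION

With finitely many breaks, repartition removes $\lambda$ because it leaves one break in each subsample. Here every subsample of positive length contains infinitely many, so the window must shrink. The device is the two-stage refinement of Müller and Song (1997).

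Choose integers $N_T\to\infty$ with $N_T/T\to0$. Let $\tilde b^-$ and $\tilde b^+$ be the least-squares coefficients on $(\hat k-N_T,\hat k]$ and $(\hat k,\hat k+N_T]$. Holding them fixed, let $\tilde k$ be the break point that minimizes the sum of squares on the union of these two windows. Let $W^0$ denote $W$ with $b^-=\beta(\tau-)$ and $b^+=\beta(\tau)$.

**PROPOSITION 6.** *Under Assumptions* A1–A4, *$\tilde b^-\to\beta(\tau-)$ and $\tilde b^+\to\beta(\tau)$ in probability. If $W^0$ has a unique minimizer almost surely, then*
$$\tilde k-k_T(\tau)\xrightarrow{d}\operatorname{argmin}_lW^0(l).$$

**Proof.** By Proposition 2, the two windows differ by $O_p(1)$ observations from the corresponding windows at $k_T(\tau)$. Stationarity, the ergodic theorem, and (3) give the first assertion. At these limiting coefficients both inequalities in (5) are strict. The proofs of Propositions 2 and 5 now apply with $\tilde b^\pm$ in place of $\hat b^\pm$. ■

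This is the limit for a correctly specified model with a single break (Bai, 1997b).

## 7. MANY SMALL SHIFTS

If the directions of the shifts are random, their sizes need no restriction.

**COROLLARY 1.** *In* (2), *let $\Gamma=0$, $\delta_j=\varepsilon_jx_j$, and $a=\sum\delta_j$, where $\sum|x_j|^2<\infty$ and the $\varepsilon_j$ are independent symmetric signs. Then* A4 *holds for almost every sequence of signs.*

**Proof.** By Fubini's theorem, it suffices to fix $d$, and so to treat the scalar case. If $\sum|x_j|<\infty$, then C(i) holds.

Otherwise, the sum of $x_j^2/H(|x_j|)$ over all nonzero $x_j$ is infinite. If it were finite, Lemma 5 applied to $X$ and $-X$ would give $(H^++H^-)/H\to0$, which is impossible when $\sigma=0$. The terms of this sum are at most one and do not depend on the signs. Hence those with $\delta_j>0$ have an infinite sum almost surely. ■

We can now describe exactly how far the finite-break theorem extends when the number of breaks varies freely with $T$. In the mean-shift model, take any numbers
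$$x_{T1}\ge\dots\ge x_{T,T-1}\ge0,\qquad \sum_jx_{Tj}^2=1.$$
Give them independent symmetric signs, and assign them to the $T-1$ possible dates in uniformly random order. These are the shifts in the mean, which starts at zero.

Say that $\hat k$ *dates a nonvanishing break* if, for each $\epsilon>0$, there are $M<\infty$ and $\eta>0$ such that, for all large $T$,
$$P\big(|\beta_{T,k+1}-\beta_{Tk}|\ge\eta\text{ for some }k\text{ with }|k-\hat k|\le M\big)\ge1-\epsilon .$$

**PROPOSITION 7.** *In this model, under Assumption* A1, *the first-stage estimator dates a nonvanishing break if and only if*
$$\lim_{\eta\downarrow0}\limsup_{T\to\infty}\sum_jx_{Tj}^2\,1\{x_{Tj}\le\eta\}=0. \tag{9}$$

Condition (9) is the opposite extreme from Lindeberg's condition. It allows a break at every date, and it allows $\sum_jx_{Tj}\to\infty$.

## 8. LÉVY PROCESSES AND RANDOM WALKS

A Lévy process *creeps upward* if, with positive probability, its first passage above a given positive level has no overshoot. Creeping downward is defined symmetrically.

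**PROPOSITION 8.** *Assume* A1 *and* A2. *Let $\beta$ be a real Lévy process with a Gaussian component or an infinite Lévy measure. Every least-squares break estimator is almost surely T-consistent for a break if and only if $\beta$ creeps in neither direction.*

This gives a counterpart to the literature on spurious breaks.

**COROLLARY 2.** *Let $y_t=e_1+\dots+e_t$, where the $e_t$ are i.i.d. and symmetric, and $P(|e_t|>x)$ is regularly varying with index $-\alpha$, $0<\alpha<2$. Let $\hat k$ be any least-squares break estimator for the mean of $y_t$. Then the rank of $|e_{\hat k+1}|$ among $|e_1|,\dots,|e_T|$, counted from the largest, is $O_p(1)$.*

**Proof.** For suitable constants $c_T$, the path with values $\beta_{Tt}=y_t/c_T$ converges in distribution in $J_1$ to a symmetric stable process. That process does not creep, by the criterion recalled in the proof of Proposition 8. Use the Skorokhod representation, and take $z_t=1$ and $u_t=0$. Then $W(l)>0$ for $l\ne0$, so $P(\hat k=k_T(\tau))\to1$. Hence $e_{\hat k+1}/c_T$ converges to the nonzero jump at $\tau$. By $J_1$ convergence, the number of larger increments is bounded. ■

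With finite variance, the limiting path is continuous and the fitted break is spurious. Corollary 2 shows that heavy tails reverse this conclusion. It supports reading fitted breaks as large permanent shocks, in the spirit of Perron (1989) and Balke and Fomby (1991), even when every shock is permanent.

## 9. SUMMARY

Least-squares break points remain T-consistent for true breaks when the breaks are dense, provided that the coefficient path passes the test in Condition C. The sequential method then recovers exactly the set of breaks, and local repartition restores the single-break limiting distribution. For one coefficient, the test is also necessary. We have not proved necessity for several coefficients. The sample results hold the number of steps fixed as $T$ grows, and Assumption A1 excludes lagged dependent variables.

## NOTES

1. Let $f(r)=\min(1,2^{\lceil\log_2 8r\rceil})$, and let $\beta$ be the right-continuous version of $\beta(\frac12\pm r)=\pm f(r)$. This mean moves only by summable jumps and is continuous at $\frac12$. With $A=\int_0^{1/2}f$, we have $\int_0^rf\ge4Ar^2$, directly for $r\le\frac18$ and by concavity of the difference on $[\frac18,\frac12]$. A split at $\frac12\pm r$ reduces (4) by $(A-\int_0^rf)^2/(\frac14-r^2)\le4A^2(1-4r^2)$, with equality at $r=0$. The best split is therefore at $\frac12$, and it is spurious.

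## APPENDIX: PROOFS

Except in the proof of Lemma 4, $t$ now denotes a point of $[0,1]$. We use three facts about the process (6).

First, $X^j=X-\delta_j1\{\tau_j\le\cdot\}$ is independent of $\tau_j$. It has the form (6), with parameters $(a-\delta_j,\sigma,(\delta_i)_{i\ne j})$.

Second, $(X(s)-as)/(1-s)$ is a martingale on $[0,1)$, and so is the analogous process built from any subset of the jumps.

Third, increments can be rearranged. For $\xi\le r<r+e\le1$, move the increments on $(r,r+e]$ so that they start at $\xi$:
$$X^*(s)=\begin{cases}X(\xi)+X(r+s-\xi)-X(r),&\xi\le s\le\xi+e,\\ X(s-e)+X(r+e)-X(r),&\xi+e\le s\le r+e,\\ X(s),&\text{otherwise.}\end{cases} \tag{A.1}$$
For fixed $\xi$, $r$, and $e$, the process $X^*$ has the law of $X$.

When $\sigma=0$, the same holds if $\xi$ is a stopping time of the usual augmentation of the filtration generated by the indicators $1\{\tau_j\le s\}$; we set $X^*=X$ on $\{\xi>r\}$. Indeed, given the past at $\xi$, the dates that have not yet occurred are independent and uniform on $(\xi,1]$. This is immediate for discrete $\xi$ and follows in general by approximation from above. Formula (A.1) applies a measure-preserving map of $(\xi,1]$ to those dates.

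**Proof of Lemma 1.** (a) Let $\mathcal G$ record $B$ outside the intervals, the dates outside the intervals, and the interval containing each remaining date. Given $\mathcal G$, the integrals are independent. The integral over $I_i$ is the sum of a constant, a Gaussian vector with covariance proportional to $\Gamma\Gamma'$, and independent centered uniform multiples of those $\delta_j$ with $\tau_j\in I_i$.

By A3, there are infinitely many disjoint sets of at most $p$ shifts that, together with the columns of $\Gamma$, span $\mathbb R^p$ (the sets may be empty if $\Gamma$ is nonsingular). Almost surely, one of these sets has all its dates in $I_i$. The integral therefore has an independent summand with a density.

(b) Solutions exist by continuity and compactness. Almost surely $\beta$ is constant on no interval, so a fit with fewer than $n$ genuine breaks can be improved. Two distinct solutions must then take different constant values on some rational open interval $I$.

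Apply (a) to $I$ alone, with the endpoints specified as in the proof of Proposition 1. Given $\mathcal G$, consider
$$V(\theta)=\inf_\phi\Big\{\int_{s_0}^{s_{n+1}}|\phi|^2-2\int_{[s_0,s_{n+1}]\setminus I}\phi'\beta-2\phi(I)'\theta\Big\},$$
where $\phi$ ranges over step functions with at most $n$ breaks that are constant on $I$. The function $V$ is finite and concave. Two solutions with different values on $I$ give two different supergradients at $\theta$. This has probability zero, because $V$ is differentiable almost everywhere. A countable union completes the proof. ■

**Proof of Lemma 2.** By exchangeability, we may take $U=[0,w]$ with $w<1$, since subtracting the initial value only translates the levels. Let $t(c)$ be the smallest minimizer of $F_c$ on $U$; it is jointly measurable in $c$ and the path.

If $c<c'$, no minimizer of $F_c$ exceeds a minimizer of $F_{c'}$. Hence the minimizer is unique for all but countably many $c$. The values $X(\tau_j)$ and $X(\tau_j-)$ are also countable. It therefore suffices to show that, almost surely, the event
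$$S_c=\{0<t(c)<w,\ X(t(c))=c\}$$
occurs only for a null set of $c$.

*Case* (i). Let $X_+(s)=\sum_{\delta_j>0}\delta_j1\{\tau_j\le s\}$. The range of $X_+$ is null, and $X-X_+$ is nonincreasing. If $S_c$ and $S_{c'}$ occur and $c<c'$, then
$$0<c'-c\le X_+(t(c'))-X_+(t(c)).$$
The levels in question thus form a Lipschitz image of a null set.

*Case* (ii). Fix $0<\eta<\min\{w,(1-w)/2\}$, and let $S_{c,\eta}=S_c\cap\{t(c)\le w-\eta\}$. Define
$$K(c,x)=\{t\in U:\ F_c(s)-F_c(t)\ge-x|s-t|\text{ for all }s\in U\},$$
$$q(x,v)=P\Big(\sup_{s\le v}|X(s)|>x\Big).$$

*Step 1.* We show that, for $x>0$ and $0<v\le\eta$,
$$E|K(c,2x)|\ge\frac v2\,\{P(S_{c,\eta})-2q(x,v)\}. \tag{A.2}$$
Let
$$Z=\Big\{t\le w-\eta:\ X(t)=c,\ F_c(t)=\min_{s\le t}F_c(s)\Big\}.$$
This set is progressively measurable and closed under decreasing limits. With $\rho_0=0$ and $\inf\emptyset=\infty$, define the stopping times
$$\xi_i=\inf\{t\in Z:t\ge\rho_{i-1}\},\qquad \rho_i=\inf\{t\ge\xi_i:|X(t)-c|>x\}.$$
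Because $X$ is right-continuous with left limits, only finitely many $\xi_i$ are finite. Each of these lies in $Z$ and satisfies $\xi_i<\rho_i$, while $\rho_i\notin Z$. The intervals $[\xi_i,\rho_i)$ are disjoint and cover $Z$. Hence the events
$$E_i=S_{c,\eta}\cap\{\xi_i\le t(c)<\rho_i\}$$
partition $S_{c,\eta}$. On $E_i$, we have $X\ge c-x$ on $[\xi_i,t(c)]$, and $F_c\ge F_c(t(c))$ on $U$. Thus
$$F_c(s)-F_c(\xi_i)\ge-x(s-\xi_i),\qquad \xi_i\le s\le w. \tag{A.3}$$

Call $r\in[w,w+\eta]$ *calm* if $|X(r+s)-X(r)|\le x$ for all $s\le v$. Fix $r$ and $e\in(0,v)$, and form $X^*$ with $\xi=\xi_i$. The two paths agree through time $\xi_i$, so $\xi_i^*=\xi_i$. Suppose that $E_i$ occurs and that $r$ is calm, and put $t=\xi_i+e$.

On $[\xi_i,t]$ we have $|X^*-c|\le x$, so $t\le\rho_i^*$. Since $F_c^*$ has a running minimum at $\xi_i$, the same bound gives
$$F_c^*(s)-F_c^*(t)\ge-x(t-s),\qquad s\le t.$$
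For $t\le s\le w$, (A.1) and (A.3) give
$$F_c^*(s)-F_c^*(t)=F_c(s-e)-F_c(\xi_i)+(s-t)\{X(r+e)-X(r)\}\ge-2x(s-t).$$
Hence $t\in K^*(c,2x)$. Because $X^*$ has the law of $X$,
$$P(E_i,\ r\text{ is calm})\le P\big(\xi_i+e\in K(c,2x)\cap[\xi_i,\rho_i]\big).$$

Average over $r$, integrate over $e$, and sum over $i$. If $\pi$ is the fraction of calm points in $[w,w+\eta]$, the result is
$$vE[\pi1_{S_{c,\eta}}]\le E|K(c,2x)|.$$
Markov's inequality gives $P(\pi<\frac12)\le2q(x,v)$, and (A.2) follows.

*Step 2.* Apply Doob's inequality to the compensated jumps of size at most $x$, and a first-moment bound to the others. For $v\le\frac12$, this gives
$$x\,q(x,v)\le3\sqrt{vH(x)}+2vH(x)/x+v|a| .$$
Fix $\epsilon>0$. For $\delta_j>0$, put $x_j=\delta_j/8$ and $v_j=\epsilon\delta_j^2/H(\delta_j)$. Then $v_jH(x_j)\le64\epsilon x_j^2$, and $v_j/x_j\to0$ by infinite variation. Using a superscript $j$ for quantities computed from $X^j$, we obtain
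$$\limsup_j\,q^j(x_j,v_j)\le24\sqrt\epsilon+128\epsilon. \tag{A.4}$$

*Step 3.* For $\delta_j>0$, we have the identity
$$F_{c+\delta_j/2}(s)-F_{c+\delta_j/2}(\tau_j)=F_c^j(s)-F_c^j(\tau_j)+\tfrac12\delta_j|s-\tau_j|.$$
Therefore $\tau_j\in K^j(c,\delta_j/4)$ implies $t(c+\delta_j/2)=\tau_j$. Since $\tau_j$ is uniform and independent of $X^j$, (A.2) gives, for large $j$,
$$P\big(t(c+\delta_j/2)=\tau_j\big)\ge\frac{v_j}2\{P(S^j_{c,\eta})-2q^j(x_j,v_j)\}. \tag{A.5}$$
The paths $X$ and $X^j$ agree on $U$ when $\tau_j>w$. Hence
$$P(S^j_{c,\eta})=P(S_{c,\eta}\mid\tau_j>w)\to P(S_{c,\eta}).$$
The convergence holds because $S_{c,\eta}$ can be approximated by events involving finitely many dates.

Suppose that $m=\int_{-A}^AP(S_{c,\eta})\,dc>0$ for some $A$ and $\eta$. Choose $\epsilon$ so that $4A(24\sqrt\epsilon+128\epsilon)<m/2$. Integrating (A.5) and using (A.4), we find that for all large $j$ with $\delta_j>0$,
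$$\int_{-A}^{A+1}P(t(c)=\tau_j)\,dc\ge\frac{\epsilon m}8\,\frac{\delta_j^2}{H(\delta_j)} .$$
The dates are distinct, so the left sides sum to at most $2A+1$. The right sides sum to infinity because $J=\infty$. This contradiction shows that $P(S_c)=0$ for almost every $c$. Fubini's theorem completes the proof. ■

**Proof of Lemma 3.** Drop $\int|\beta|^2$ from (4) and minimize over the splits. The criterion becomes $\Phi(b)-2b'\theta$, where $\Phi$ depends only on the fixed part of the path.

Suppose that $b$ is optimal for $\theta$. Its components are the means of $\beta$ over segments of length at most one. Keeping those segments, we obtain, for every $w$,
$$\Phi(w)-2w'\theta\le\Phi(b)-2b'\theta+|w-b|^2.$$
Let $\tilde b$ be optimal for $\tilde\theta$, and take $w=b+\tilde\theta-\theta$. Then
$$\Phi(\tilde b)-2\tilde b'\tilde\theta\le\Phi(w)-2w'\tilde\theta\le\Phi(b)-2b'\tilde\theta-|\tilde\theta-\theta|^2 .$$
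Adding the same inequality with the roles exchanged yields
$$|\tilde\theta-\theta|^2\le(\tilde b-b)'(\tilde\theta-\theta).$$
Thus $\theta$ is a 1-Lipschitz function of the optimal $b$. Such a function does not increase outer Lebesgue measure. ■

**Proof of Lemma 4.** By A2, for each $\epsilon>0$ and all large $T$, the path $\beta_T$ is uniformly within $\epsilon$ of a step function with a fixed finite list of values and convergent jump times. The ergodic theorem then gives, almost surely and uniformly in $s$,
$$\frac1T\sum_{t\le Ts}\big(z_tz_t',\ z_ty_t,\ y_t^2\big)\to\Big(sI,\ \int_0^s\beta,\ \int_0^s|\beta|^2+sEu_t^2\Big).$$
Hence $T^{-1}$ times the sum of squared residuals on $(Tr,Ts]$ converges to
$$(s-r)Eu_t^2+\min_b\int_r^s|\beta-b|^2,$$
uniformly over $s-r\ge\epsilon$. On shorter segments both quantities are $O(\epsilon)+o(1)$, because the residual sum is at most $\sum y_t^2$. The convergence is therefore uniform over all segments.

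The limit is continuous, so the minimizers approach the set of population solutions. The limiting segments have positive length, and so the coefficients converge as well. ■

**Proof of Lemma 6.** Let $U=[\frac14,\frac34]$. Let $Y$ be any process of the form (6) with $0\le a\le A$ and $\sigma^2+\sum\delta_j^2\le A$, and write $H_Y$ for its function (7). Let $L(y)$ be the set of $t\in U$ such that the average of $Y$ is at most $Y(t)+y$ over every $[s,t]\subset U$, and at least $Y(t)-y$ over every $[t,s]\subset U$. We show that
$$E|L(y)|\le Cy/H_Y(y),\qquad 0<y\le\tfrac18. \tag{A.6}$$

This implies the lemma. If $\tau_j$ is an interior minimizer at level $c$, then $\delta_j>0$ and
$$X^j(\tau_j)\le c\le X^j(\tau_j)+\delta_j.$$
Averages of $X$ ending at $\tau_j$ are at most $c$, and those starting at $\tau_j$ are at least $c$. Hence $\tau_j\in L^j(\delta_j)$. By independence,
$$E|\Lambda(X)|\le\sum_{\delta_j>0}\delta_jE|L^j(\delta_j)|.$$
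Now apply (A.6) to $Y=X^j$, for which $H_Y\ge\sigma^2+H^-$.

*Step 1.* There is an absolute constant $c_0\in(0,1]$ such that
$$E|Y(v)-av|\ge c_0x\quad\text{whenever }v\le\tfrac12\text{ and }vH_Y(x)\ge5x^2. \tag{A.7}$$
If $\sigma^2v\ge2x^2$, this follows from the Gaussian part and Jensen's inequality.

Otherwise, $v\sum\min(\delta_j^2,x|\delta_j|)\ge3x^2$. Let $S=\sum\delta_j^21\{\tau_j\le v\}$ and $\mu=E\sqrt S$. By the Marcinkiewicz–Zygmund inequality, the left side of (A.7) is at least an absolute constant times $\mu$. Let $S_j$ be $S$ without its $j$th term. Jensen's inequality gives
$$\mu=\sum_jv\delta_j^2\,E(S_j+\delta_j^2)^{-1/2}\ge\sum_j\frac{v\delta_j^2}{\mu+|\delta_j|}.$$
If $\mu\le x$, the right side is at least $3x/2$, which is impossible. Thus $\mu>x$, and (A.7) follows.

*Step 2.* Put $x=8y/c_0$ and $v=5x^2/H_Y(y)$. It suffices to show that $E|L(y)|\le Cv/y$. This is trivial if $v>y$, so assume $v\le y$. Define
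$$Q=8\int_{3/4}^{7/8}\{Y(r+v)-Y(r)-2y\}^+\,dr.$$
Since $a\ge0$ and $H_Y(x)\ge H_Y(y)$, (A.7) gives
$$EQ\ge\tfrac12E|Y(v)-av|-2y\ge2y.$$

Changing $\tau_j$ changes $Q$ by at most $16v|\delta_j|$. Adding to $B$ a function whose derivative has $L^2$ norm one changes $Q$ by at most $8\sigma v$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}Q\le Cv^2$. Therefore
$$P(Q<y)\le Cv^2/y^2. \tag{A.8}$$

*Step 3.* Let $m_-$ and $m_+$ be the left and right derivatives of the greatest convex minorant of $\int_0^sY$ on $U$. They are nondecreasing and bounded in absolute value by $\sup_U|Y|$. By the max–min formula for isotonic regression, $m_-(t)$ is at most the supremum of the averages of $Y$ over $[s,t]\subset U$. Likewise, $m_+(t)$ is at least the infimum of the averages over $[t,s]\subset U$.

Fix $t\in(\frac14,\frac34-v)$ and $r\in[\frac34,\frac78]$, and apply (A.1) with $\xi=t$ and $e=v$. If $t\in L(y)$, then
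$$m_-^*(t)\le Y(t)+y,\qquad m_+^*(t+v)\ge Y(t)-y+Y(r+v)-Y(r).$$
Take expectations and average over $r$. Because $Y^*$ has the law of $Y$,
$$E[Q\,1\{t\in L(y)\}]\le E[m_+(t+v)-m_-(t)].$$
The integral of the right side over $t$ is at most $2vE\sup_U|Y|\le Cv$, by Doob's inequality. Combining this with (A.8),
$$E|L(y)|\le v+Cv/y+Cv^2/y^2\le C'v/y .$$
This proves (A.6). ■

**Proof of Proposition 4.** We may take $g=0$ and, after a change of sign, assume that $X=\beta$ fails Condition C.

The best one-break fit to the function $s\mapsto s$ is unique, with split $\frac12$ and levels $\frac14$ and $\frac34$. By continuity, there is a $\gamma>0$ with the following property. For every $V>0$ and every path within $L^2$ distance $\gamma V$ of $s\mapsto Vs$, each optimal fit satisfies
$$\tfrac14<\tau<\tfrac34,\qquad 0<b^-<b^+<V. \tag{A.9}$$

If there are finitely many shifts, then $\sigma>0$. The Brownian bridge has full support in $L^2$. So, with positive probability, all dates exceed $\frac34$ and (A.9) holds with $V=1$. The split is then spurious. From now on, assume that there are infinitely many shifts, all nonzero.

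*Step 1.* We construct $V>0$, two indices $j_0\ne j_1$, finite sets $A_n\supset\{j_0,j_1\}$, and numbers $V_n\to V$. Let $Y_n$ be the process with parameters $(V_n,\sigma,(\delta_j)_{j\notin A_n})$. The construction will ensure that:

(a) $V_n=a-\sum_{j\in A_n}\delta_j$ if $\sigma=0$;

(b) $|\delta_{j_0}|+|\delta_{j_1}|\le\gamma V/4$, and $\sigma^2+\sum_{j\notin A_n}\delta_j^2\le(\gamma V)^2/32$ for large $n$;

(c) $E|\Lambda(Y_n)|\to0$.

Suppose first that $X$ has finite variation. Then $V=a-\sum\delta_j>0$. Choose $j_0$ and $j_1$ large, and take $A_n=\{1,\dots,n\}$ for large $n$. Properties (a) and (b) hold, and (c) follows from $|\Lambda(Y_n)|\le\sum_{j>n}|\delta_j|$.

Suppose next that $X$ has infinite variation. Then $J<\infty$; if $\sigma>0$, this is automatic. Take any $j_0\ne j_1$. Choose $V>\max(2,\,a-\delta_{j_0}-\delta_{j_1})$ so large that (b) holds with the sum extended over all shifts. Put into $A_n$ the indices $j_0$ and $j_1$ and all $j$ with $\delta_j>1/n$.

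If $\sigma>0$, set $V_n=V$. If $\sigma=0$, Lemma 5 shows that the negative shifts are not summable. Rank them by decreasing magnitude. Those of even rank tend to zero and are not summable, so finitely many of them can be added to $A_n$ to make the number in (a) satisfy $|V_n-V|\le1/n$.

The shifts of odd rank contribute at least half of $H^-$. In both cases, therefore, Lemma 5 gives, for all $n$ and all $x$ below a threshold independent of $n$,
$$\sigma^2+H^-_{Y_n}(x)\ge\sigma^2+\tfrac12H^-(x)-x(|\delta_{j_0}|+|\delta_{j_1}|)\ge\tfrac13H(x).$$
By Lemma 6,
$$E|\Lambda(Y_n)|\le C\sum_{0<\delta_j\le1/n}\frac{\delta_j^2}{H(\delta_j)}\to0.$$

*Step 2.* Condition $X$ on the event that $\tau_{j_0}\in(0,\frac14)$, that $\tau_{j_1}\in(\frac34,1)$, and that the other dates indexed by $A_n$ lie in $(1-\zeta_n,1)$, where $\zeta_n<\frac14$.

If $\sigma>0$, also add the continuous function that vanishes at $0$ and $1$, has slope $V-a+\sum_{A_n}\delta_j$ on $[0,1-\zeta_n]$, and is linear afterward. This is a Cameron–Martin shift of $\sigma B$.

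The resulting process $X_n$ has a law that is absolutely continuous with respect to that of $X$. It can be written as
$$X_n=Y_n+\delta_{j_0}1\{\tau_{j_0}\le\cdot\}+\delta_{j_1}1\{\tau_{j_1}\le\cdot\}+e_n,$$
where $e_n$ vanishes on $[0,1-\zeta_n]$. Choose $\zeta_n$ so small that $\|e_n\|_2\le1/n$. By (b) and Markov's inequality, (A.9) holds for $X_n$ with probability at least $\frac12$ when $n$ is large.

Suppose that (A.9) holds and that the split is a jump. Then $\bar b\in\Lambda(Y_n)+\delta_{j_0}$ and $0<b^+-b^-<V$. The pairs $(b^-,b^+)$ with these properties form a set of measure at most $V|\Lambda(Y_n)|$.

Condition on everything except $\tau_{j_0}$ and $\tau_{j_1}$. This fixes $X_n$ on $[\frac14,\frac34]$, and
$$\theta=\Big(\int_0^{1/4}X_n,\ \int_{3/4}^1X_n\Big)$$
has a density bounded by $16/|\delta_{j_0}\delta_{j_1}|$. By Lemma 3, the probability that (A.9) holds with the split at a jump is at most
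$$16V\,E|\Lambda(Y_n)|/|\delta_{j_0}\delta_{j_1}|\to0.$$
For large $n$, the split of $X_n$ is thus spurious with positive probability. By absolute continuity, the same is true of $X$.

*Step 3.* Lemmas 1 and 4 give $\hat k/T\to\tau$. For the last assertion, it suffices to consider subsequences along which $k_T/T\to\tau$. Center $D_T$ at $k_T$. Since $\beta$ is continuous at $\tau$, (5) gives $\beta(\tau)=\bar b$. So $D_T$ converges in distribution, on finite sets, to a nondegenerate two-sided random walk $W$ with mean zero. For $M<M'$,
$$\limsup_TP(|\hat k-k_T|\le M)\le P\Big(\min_{|l|\le M}W(l)\le\min_{|l|\le M'}W(l)\Big).$$
The walk is unbounded below, so the right side tends to zero as $M'\to\infty$. ■

**Proof of Proposition 7.** Every subsequence has a further subsequence along which $x_{Tj}\to x_j$ for each $j$. Put $\sigma^2=1-\sum x_j^2$. Condition (9) holds if and only if $\sigma=0$ along all such subsequences. Dating a nonvanishing break is a tightness property, so it suffices to decide it along each of them.

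Along such a subsequence, the sum of the shifts converges in distribution, jointly with the signs, to $a=\sigma N+\sum\varepsilon_jx_j$, where $N$ is an independent standard normal variable. Consider the measure that places mass $\delta^2$ at each shift $\delta$. It converges weakly, jointly with this sum, to the corresponding measure for the $\varepsilon_jx_j$ plus mass $\sigma^2$ at zero.

For exchangeable increments, this joint convergence implies $J_1$ convergence in distribution of the partial sums to (6), with parameters $(a,\sigma,(\varepsilon_jx_j))$ (Kallenberg, 1973). Use the Skorokhod representation, and condition on the limiting parameters.

If $\sigma>0$, Proposition 4 shows that $\hat k/T$ converges to a continuity point with positive probability. On that event, all shifts within a bounded distance of $\hat k$ tend to zero.

If $\sigma=0$ and infinitely many $x_j$ are positive, Corollary 1 and Proposition 2 apply.

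In the remaining case, $\beta$ is a nonconstant step function, as in Bai (1997a). Let $G(s)=\int_0^s\beta-s\int_0^1\beta$, which is piecewise linear. An optimal split is a point at which $|G|$ touches the smallest multiple of $\sqrt{s(1-s)}$ lying above it. That curve is strictly concave. Contact can therefore occur only at a break, and neither adjacent linear piece can be tangent. The latter statement is the strictness of (5).

There are thus finitely many optimal splits, all locked. The proof of Lemma 4 shows that the estimates approach this finite set, and the proof of Proposition 2 applies at each of its points. ■

**Proof of Proposition 8.** Given $\beta(1)$ and the sizes of its jumps, $\beta$ has the form (6) (Kallenberg, 1973). By Propositions 2 and 4, it suffices to show that Condition C fails almost surely if $\beta$ creeps upward and holds almost surely otherwise.

Let $\Pi$ be the Lévy measure. We use the following criterion (Millar, 1973; Vigon, 2002; see Kyprianou, 2014, Ch. 7). The process creeps upward if and only if it has a Gaussian component, or has finite variation and positive drift, or has infinite variation, no Gaussian component, and
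$$\int_0^1\frac{x\,\Pi(x,\infty)}{\int_0^x\int_y^1\Pi([-1,-r))\,dr\,dy}\,dx<\infty. \tag{A.10}$$
The Gaussian and finite-variation cases agree with Condition C directly, since $a-\sum\delta_j$ is the drift. In the remaining case, define
$$\bar H(x)=\int_{[-1,1]}\min(y^2,x|y|)\,\Pi(dy),$$
and let $\bar H^-$ be the part of this integral over negative $y$.

The denominator in (A.10) lies between $\bar H^-(x)/2$ and $\bar H^-(x)$. By monotonicity, $\int_0^zx\,dx/\bar H^-(x)$ lies between $z^2/\{2\bar H^-(z)\}$ and $z^2/\bar H^-(z)$. By Fubini's theorem, (A.10) is therefore equivalent to
$$\int_{(0,1]}\frac{z^2}{\bar H^-(z)}\,\Pi(dz)<\infty.$$
The argument of Lemma 5, with integrals in place of sums, shows that this is equivalent to
$$\int_{(0,1]}\frac{z^2}{\bar H(z)}\,\Pi(dz)<\infty. \tag{A.11}$$

It remains to compare $H$ with $\bar H$. As $r$ decreases,
$$M(r)=\sum_{r<|\delta_j|\le1}|\delta_j|-\int_{r<|y|\le1}|y|\,\Pi(dy)$$
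is a martingale bounded in $L^2$, so it is almost surely bounded. Because $\min(y^2,x|y|)=\int_0^x|y|1\{|y|>r\}\,dr$,
$$H(x)-\bar H(x)=\int_0^xM(r)\,dr+O(x)=O(x).$$
Infinite variation gives $\bar H(x)/x\to\infty$, so $H/\bar H\to1$ almost surely.

Thus $J$ is finite exactly when the Poisson sum $\sum_{0<\delta_j\le1}\delta_j^2/\bar H(\delta_j)$ is finite. Its terms are bounded. By Campbell's theorem, it is almost surely finite under (A.11) and almost surely infinite otherwise. ■
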